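# Distributionally robust joint chance constrained optimal power flow: A conic approximation scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

A power system is secure only when all of its line and generator limits hold at once. Under known mean and covariance, Xie and Ahmed gave an exact second order cone reformulation of one two-sided distributionally robust chance constraint, and asked whether a joint constraint on all lines and buses is tractable. We study any number of two-sided affine constraints with constant limits, imposed jointly, when the decisions change the matrix of uncertain coefficients by rank at most $r$. A single constraint has $r\le1$, and so does the joint DC optimal power flow (OPF) model with variable participation factors.

We construct semidefinite representable subsets of the feasible set that cover every decision which remains feasible when the limits shrink by the factor $1-\delta$. Their number depends only on $r$ and $\delta$. If the coefficients vary in a fixed $r$-dimensional subspace, as in OPF, the same bound holds for convex minimization when the risk level is tightened instead of the limits. Already for $r=1$, exact feasibility over a general polytope is NP-hard, and no scheme is polynomial in $1/\delta$ unless FPT = W[1].

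## Nomenclature

**Parameters**

- $\omega\in\mathbb R^n$ = renewable fluctuation, with mean $0$ and covariance $\Sigma\succeq0$
- $p^W,p^D$ = mean renewable output and demand
- $h_\ell,F_\ell^{\max}$ = distribution factors and capacity of line $\ell$
- $p_i^{\min}<p_i^{\max}$ = limits of generator $i$
- $\epsilon\in(0,1)$ = joint risk parameter
- $e,\mathbf e_j$ = all-one vector and $j$th unit vector

**Decision variables**

- $\bar p,\alpha$ = scheduled generation and participation factors

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|z\|_Q=(z^\top Qz)^{1/2}$, and $|\pi|$ for the entrywise absolute value.

## 1 Introduction

Chance constraints are a standard means of controlling overloads caused by wind and solar forecast errors [2]. Since the law of these errors is seldom known, the constraints are often imposed for all distributions with a given mean and covariance. Xie and Ahmed [13, Theorem 2] showed that one such constraint, with both an upper and a lower limit, is second order cone representable. Two-sided constraints have also been studied under Gaussian [7] and Wasserstein [10] models.

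These results protect each line separately. The conclusion of [13] asks about a single probability guarantee for all lines and buses. There are three main approaches to such joint constraints.

- Bonferroni approximations divide the risk among the constraints [15, 16]. With $m$ constraints, they may need limits that are $\sqrt m$ times too large (Section 4).
- The worst-case CVaR approximation of Zymler, Kuhn and Rustem [17] is essentially exact for optimal scaling parameters. Choosing those parameters is a nonconvex problem, which is treated there by alternating optimization.
- Exact convex reformulations are known for special ambiguity sets, such as those with positively homogeneous dispersion measures or a single moment constraint [4, 14]. These do not cover a full covariance matrix with decision-dependent coefficients.

To our knowledge, no published method attains arbitrary accuracy for the joint model with polynomially many convex programs.

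This paper gives such a method when the decisions act on the uncertain coefficients with bounded rank. That class contains both the setting of [13, Theorem 2] and the joint OPF model. The numbers of constraints and of random variables are unrestricted. For one constraint, the exact formula of [13] remains preferable. For many constraints, we show that a polynomial-time exact method cannot exist in general unless P = NP.

Section 2 states the model. Section 3 proves the two approximation theorems and the lower bounds. Section 4 works out two small examples, and Section 5 lists open questions.

## 2 Model Formulation

We use the DC model and the affine balancing rule of [2, 13]. All vectors are indexed by the buses and padded with zeros. Let $\mathcal P$ be the set of distributions with mean $0$ and covariance $\Sigma$. The expected generation cost is the same convex quadratic $f(\bar p,\alpha)$ for every $\mathbb P\in\mathcal P$. The joint model is

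$$
\begin{aligned}
\min_{\bar p,\alpha\ge0}\ \ &f(\bar p,\alpha)\\
\text{s.t. }\ &e^\top\alpha=1,\qquad e^\top(\bar p+p^W-p^D)=0,\\
&\inf_{\mathbb P\in\mathcal P}\mathbb P\left[\begin{array}{ll}|h_\ell^\top(\bar p+p^W-p^D+\omega-(e^\top\omega)\alpha)|\le F_\ell^{\max}&\forall\ell\\ p_i^{\min}\le\bar p_i-(e^\top\omega)\alpha_i\le p_i^{\max}&\forall i\end{array}\right]\ge1-\epsilon .
\end{aligned}\tag{1}
$$

## 3 Conic Approximation of the Joint Chance Constraint

Let $a_i(x),b_i(x)$ be affine and let $T_i>0$ be constants, for $i=1,\dots,m$. For $\lambda,\rho\in(0,1]$ define

$$
Z(\lambda,\rho)=\Big\{x:\inf_{\mathbb P\in\mathcal P}\mathbb P\big[\,|a_i(x)^\top\omega+b_i(x)|\le\lambda T_i\ \ \forall i\,\big]\ge1-\rho\epsilon\Big\},\qquad Z=Z(1,1).
$$

Let $A(x)$ have rows $a_i(x)^\top$. We consider two conditions, the second of which implies the first.

- **(R1)** $\operatorname{rank}(A(x)-A(0))\le r$ for all $x$.
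- **(R2)** All vectors $a_i(x)-a_i(0)$ lie in one fixed subspace of dimension at most $r$.

A single constraint always satisfies (R1) with $r=1$. In (1), a line has coefficient vector $h_\ell-(h_\ell^\top\alpha)e$ and a generator has $-\alpha_ie$. Hence (1) satisfies (R2) with $r=1$ on every network.

### 3.1 Reformulation by a Matrix Certificate

For vectors $u=(u_1,\dots,u_m)$ and $t\in\mathbb R^m_+$, let

$$
\nu_t(u)=\min\big\{\sqrt{\operatorname{tr}M}:\ M\succeq0,\ u_iu_i^\top\preceq t_i^2M\ \ \forall i\big\},
$$

with value $+\infty$ if there is no such $M$. For $t=e$ this is Pietsch's 2-summing norm. For $Q\succ0$, the inequality $u_iu_i^\top\preceq t_i^2Q^{-1}$ is equivalent to $\|u_i\|_Q\le t_i$. We use four properties.

- **(N1)** $\nu_t$ is subadditive. It does not increase when one contraction is applied to all the $u_i$.
- **(N2)** If $t\le ct'$, then $\nu_{t'}\le c\,\nu_t$. Also $\|u_i\|\le t_i\nu_t(u)$ when $\nu_t(u)$ is finite.
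- **(N3)** If the $u_i$ lie in a $k$-dimensional subspace and $\|u_i\|\le c$, then $\nu_e(u)\le c\sqrt k$.
- **(N4)** Let $\nu_t(g)\le c$ and $\kappa>0$. Start from $W_0=\{0\}$, and adjoin any $g_i$ with $\operatorname{dist}(g_i,W_0)>\kappa t_i$ until none remains. Then $\dim W_0\le c^2/\kappa^2$.

Subadditivity follows by optimizing $\theta$ in $(u+u')(u+u')^\top\preceq uu^\top/\theta+u'u'^\top/(1-\theta)$. For (N4), each step adds a unit vector $w$, orthogonal to the earlier ones, with $w^\top Mw>\kappa^2$. The other claims follow directly from the definition.

For $\pi\in\mathbb R^m$ put

$$
u_i(x,\pi)=\epsilon^{-1/2}\big(\Sigma^{1/2}a_i(x)/T_i,\ \ b_i(x)/T_i-\pi_i\big)\in\mathbb R^{n+1}.
$$

The next lemma is a form of the classical multivariate Chebyshev bound [8, 12], written with the shift variable of [13].

**Lemma 1.** *We have $x\in Z(\lambda,\rho)$ if and only if there is a $\pi$ with $t:=\lambda e-|\pi|\ge0$ and $\nu_t(u(x,\pi))^2\le\rho$.*

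*Proof.* The members of $\mathcal P$ are the laws of $\Sigma^{1/2}\xi$, where $\xi$ has mean $0$ and covariance $I$. Write $\hat\xi=(\xi,1)$ and $v_i=\sqrt\epsilon\,u_i$. Let $\mathcal U$ be the set of $\xi$ that violate some constraint.

Suppose $v_iv_i^\top\preceq t_i^2M$ for all $i$, with $M\succeq0$ and $\operatorname{tr}M\le\rho\epsilon$. On $\mathcal U$ some $|v_i^\top\hat\xi|$ exceeds $t_i$, so $\hat\xi^\top M\hat\xi>1$. Markov's inequality gives $\mathbb P[\mathcal U]\le\operatorname{tr}M\le\rho\epsilon$.

Conversely, let $x\in Z(\lambda,\rho)$. The moments $(0,I)$ are interior to the moment space. By moment duality [5, 9], $\sup\mathbb P[\mathcal U]$ therefore equals the minimum of $\mathbb Eq$ over quadratics $q\ge\mathbb 1_{\mathcal U}$, and this minimum is attained.

An optimal $q$ has a minimizer $c$, with $0\le q(c)\le\rho\epsilon<1$. Replacing $q$ by $(q-q(c))/(1-q(c))$ preserves feasibility and does not increase $\mathbb Eq$. So we may assume $q(c)=0$. Write $q(\xi)=\hat\xi^\top M\hat\xi$, so that $M\succeq0$ and $\operatorname{tr}M\le\rho\epsilon$.

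Set $\pi_i=(a_i^\top\Sigma^{1/2}c+b_i)/T_i$. As $c\notin\mathcal U$, we have $t\ge0$. If $q(c+h)<1$, then $q(c-h)<1$ too, so neither point is in $\mathcal U$. This gives $|v_i^\top\hat\xi|\le t_i$ at $\xi=c+h$. Both $q(\xi)$ and $(v_i^\top\hat\xi)^2$ are quadratic forms in $h$. By scaling, $(v_i^\top\hat\xi)^2\le t_i^2q(\xi)$ for all $\xi$, that is, $v_iv_i^\top\preceq t_i^2M$. ∎

For $m=1$ the condition reads $\|u_1\|\le\sqrt\rho\,t_1$, which recovers [13, Theorem 2]. For larger $m$, the products $t_i^2M$ make it nonconvex.

### 3.2 Approximation by a Bounded Number of Conic Sets

Let $J(r,\delta)=\exp\big(C_0(r+1)^6\delta^{-11}\big)$, where $C_0$ is a sufficiently large absolute constant. We measure effort by the number and size of semidefinite programs (SDPs), and we perform the auxiliary linear algebra in real arithmetic. The following is our main theorem.

**Theorem 1.** *Assume (R1) and let $\delta\in(0,1)$. One can construct at most $J(r,\delta)$ sets $Z_j$, each semidefinite representable with size polynomial in $m$, $n$ and $\dim x$, such that*

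$$
Z(1-\delta,1)\subseteq\bigcup_jZ_j\subseteq Z .
$$

*Proof.* Put $\eta=\delta/28$. Nets are taken in the spectral norm and built by rounding entries in orthonormal coordinates. Thus matrices with $p$ entries and norm at most $R$ have an $h$-net of size at most $(2+2R\sqrt p/h)^p$.

We first treat vectors that vary in a fixed subspace. Let $E$ have $d$ orthonormal columns, let $u_i=Es_i+g_i$ with $E^\top g_i=0$, and put

$$
K=d/\eta,\qquad \mu=\eta^3/(2d).
$$

**Lemma 2.** *If $\nu_t(u)<\infty$, there is $Q\succ0$ such that $\|u_i\|_Q\le t_i$ for all $i$, $\operatorname{tr}Q^{-1}\le\nu_t(u)^2+2\eta$, and $\|QE\|\le K$.*

*Proof.* Add a multiple of $I$ with trace $\eta$ to an optimal $M$, and call the result $M_1$. Let $B=(M_1+K^{-1}I)^{-1}E$, and let $P_B$ be the orthogonal projector onto the range of $B$. Define $Q^{-1}=M_1+K^{-1}P_B$. Then $Q^{-1}B=E$, so $\|QE\|=\|B\|\le K$. Also $Q^{-1}\succeq M$, and the last addition raises the trace by $d/K=\eta$. ∎

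For a fixed matrix $V$, consider the system

$$
S\succ0,\quad \operatorname{tr}S^{-2}\le1,\quad \|SE-V\|\le\eta,\quad \|Sg_i+Vs_i\|+\eta\|s_i\|\le t_i\ \ \forall i. \tag{2}
$$

For fixed $g$, it is semidefinite representable in $(S,s,t)$. Indeed, its first two conditions say that some symmetric $N$ satisfies $\begin{pmatrix}N&I\\I&S\end{pmatrix}\succeq0$ and $\|N\|_F\le1$.

For a subspace $W\supseteq\operatorname{range}E$, let $\mathcal N(W)$ be an $\eta/2$-net of the matrices with $d$ columns, all in $W$, and norm at most $\sqrt K$.

**Lemma 3.** *(a) If (2) is solvable, then $\nu_t(u)\le1$.*

*(b) If $\nu_t(u)^2\le1-7\eta$ and $\operatorname{dist}(u_i,W)\le\mu t_i$ for all $i$, then (2) is solvable for some $V\in\mathcal N(W)$.*

*Proof.* In (a) we have $\|Su_i\|\le t_i$, so $M=S^{-2}$ is a certificate.

For (b), take $Q$ from Lemma 2 and let $P$ project onto $W^\perp$. Define

$$
\bar Q=(1-\eta)Q+\eta\mu^{-2}P,\qquad S=\bar Q^{1/2}/(1+2\eta).
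$$

Then $\|u_i\|_{\bar Q}\le t_i$ and

$$
\operatorname{tr}S^{-2}\le\frac{(1+2\eta)^2(1-5\eta)}{1-\eta}\le1 .
$$

In particular $S\succeq I$. Since $PE=0$, we have $\|\bar QE\|\le K$, and hence $\|SE\|\le\sqrt K$. Since $\bar Q\succeq\eta\mu^{-2}P$,

$$
\|PSE\|\le\|P\bar Q^{-1/2}\|\,\|\bar QE\|\le\mu K/\sqrt\eta\le\eta/2 .
$$

So some $V\in\mathcal N(W)$ satisfies $\|SE-V\|\le\eta$. Finally, $\|s_i\|\le\|u_i\|\le\|Su_i\|$ gives

$$
\|Sg_i+Vs_i\|+\eta\|s_i\|\le(1+2\eta)\|Su_i\|\le t_i .\qquad∎
$$

*Splitting the coefficients.* We next use the structure of linear spaces of matrices of bounded rank, due to Flanders [3]. Let $D(x)$ have rows $(\Sigma^{1/2}(a_i(x)-a_i(0)))^\top/T_i$. There is a matrix $D_0=D(x_0)$ such that

$$
D(x)\ker D_0\subseteq\operatorname{range}D_0\qquad\text{for all }x.
$$

To find it, start with $D_0=0$. Suppose the inclusion fails for some $D=D(\mathbf e_j)$, and let $k=\operatorname{rank}D_0$. In bases where $D_0=I_k\oplus0$, the lower right block of $D$ is nonzero. Some minor of order $k+1$ of $D_0+\tau D$ then has a nonzero linear term in $\tau$. Thus one of $\tau=1,\dots,k+2$ raises the rank. By (R1) this happens at most $r$ times. Decreasing $r$ if necessary, assume $\operatorname{rank}D_0=r$.

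Let the columns of $E$ be an orthonormal basis of $(\ker D_0)^\perp\times\mathbb R$, so $d=r+1$. Put $\Pi=I-EE^\top$.

Choose an $m\times r$ basis matrix of $\operatorname{range}D_0$ whose rows $\varphi_i$ have entries in $[-2,2]$ and include $\varphi_{i_j}=\mathbf e_j$ for $j=1,\dots,r$. This is a barycentric spanner [1]: exchange pivot rows as long as doing so more than doubles the pivot determinant. Then

$$
u_i(x,\pi)=Es_i(x,\pi)+g_i+Y(x)\varphi_i,\qquad Y(x)=(\Pi u_{i_1},\dots,\Pi u_{i_r}). \tag{3}
$$

Here $s_i$ and $Y$ are affine, $g_i$ is constant, and $E^\top g_i=0$.

If $x\in Z(1-\delta,1)$, then Lemma 1 and (N2) give $\nu_e(u)\le1$. The columns of $Y(x)$ then have norm at most $1$. Applying (N1) and (N3) to each column gives $\nu_e(g)\le1+2r$.

Put $\kappa=\eta^4/(r+1)$ and run (N4) with $t=e$. Either we discover that $Z(1-\delta,1)$ is empty, and we are done, or we obtain a subspace $W_0\perp\operatorname{range}E$ with

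$$
\operatorname{dist}(g_i,W_0)\le\kappa\ \ \forall i,\qquad \dim W_0\le(1+2r)^2/\kappa^2 .
$$

*Removing the variable directions.* Write $Y=Y_\parallel+Y_\perp$, where $Y_\parallel$ is the projection of $Y$ onto $W_0$. Given a matrix $Y_0$ with $r$ columns in $W_0$, and an $r\times r$ matrix $\Gamma\succeq0$, impose the semidefinite representable constraints

$$
\|Y_\parallel(x)-Y_0\|\le\kappa,\qquad Y_\perp(x)^\top Y_\perp(x)\preceq\Gamma . \tag{4}
$$

Define vectors in $\mathbb R^{n+1+r}$ by

$$
\tilde u_i=\tilde Es_i+\tilde g_i,\qquad \tilde E=\begin{pmatrix}E\\0\end{pmatrix},\qquad \tilde g_i=\begin{pmatrix}g_i+Y_0\varphi_i\\ \Gamma^{1/2}\varphi_i\end{pmatrix}.
$$

The $\tilde g_i$ are constant and orthogonal to the range of $\tilde E$. The next lemma shows that only the Gram matrix of $Y_\perp$ matters.

**Lemma 4.** *Suppose (4) holds and $t\ge(\delta/2)e$. Then $\nu_t(u)\le\nu_t(\tilde u)+\delta/4$. If also $\Gamma\preceq Y_\perp^\top Y_\perp+\kappa^2I$, then $\nu_t(\tilde u)\le\nu_t(u)+\delta/4$.*

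*Proof.* Let $P$ project onto the range of $Y_\perp$. This range has dimension at most $r$ and is orthogonal to $W_0$ and to $\operatorname{range}E$. Hence $\|Pg_i\|\le\kappa$. For any contraction $U$ with $PU=U$, the map $O(z,z')=(I-P)z+Uz'$ is a contraction.

By (4), we can choose $U$ with $Y_\perp=U\Gamma^{1/2}$. Then

$$
u_i-O\tilde u_i=Pg_i+(Y_\parallel-Y_0)\varphi_i .
$$

For the second claim, let $R=(Y_\perp^\top Y_\perp)^{1/2}$ and choose instead $U=Y_\perp R^+$, so that $U^\top Y_\perp=R$. Operator monotonicity of the square root gives $R\preceq\Gamma^{1/2}\preceq R+\kappa I$. Moreover,

$$
\tilde u_i-O^\top u_i=\begin{pmatrix}Pg_i\\-U^\top Pg_i\end{pmatrix}+\begin{pmatrix}Y_0-Y_\parallel\\ \Gamma^{1/2}-R\end{pmatrix}\varphi_i .
$$

Since $\|\varphi_i\|\le2\sqrt r$, property (N3) bounds $\nu_e$ of either difference by $\sqrt2(\sqrt r+2r)\kappa\le5r\kappa$. By (N2), its $\nu_t$ is at most $10r\kappa/\delta\le\delta/4$. Both claims now follow from (N1). ∎

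*The sets $Z_j$.* Let $W=(\operatorname{range}E+W_0)\times\mathbb R^r$. The index $j$ runs over triples $(Y_0,\Gamma,V)$ in which:

- $Y_0$ belongs to a $\kappa$-net of the matrices with $r$ columns in $W_0$ and norm at most $\sqrt r$;
- $\Gamma$ is a positive semidefinite member of a $\kappa^2/2$-net of the symmetric $r\times r$ matrices of norm at most $r+1$;
- $V\in\mathcal N(W)$.

Together these matrices have $O((r+1)^5\delta^{-8})$ entries, each taking $((r+2)/\delta)^{O(1)}$ values. So there are at most $J(r,\delta)$ triples.

Let $Z_j$ consist of those $x$ for which some $(\pi,S)$ satisfies $|\pi|\le(1-\delta)e$, constraints (4), and system (2) with the data $\tilde E$, $\tilde g_i$, $s_i(x,\pi)$ and

$$
t=(1-\delta/2)e-|\pi| .
$$

Since $t$ is concave in $\pi$, this set is semidefinite representable. Note that $t\ge(\delta/2)e$.

If $x\in Z_j$, then Lemmas 3(a) and 4 give $\nu_t(u)\le1+\delta/4$. As $t\le(1-\delta/2)(e-|\pi|)$, we obtain $\nu_{e-|\pi|}(u)\le1$. Thus $x\in Z$ by Lemma 1.

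Conversely, let $x\in Z(1-\delta,1)$ and take $\pi$ from Lemma 1. As $(1-\delta)e-|\pi|\le(1-\delta/2)t$, we have $\nu_t(u)\le1-\delta/2$. Choose $Y_0$ within $\kappa$ of $Y_\parallel$, and choose $\Gamma$ within $\kappa^2/2$ of $Y_\perp^\top Y_\perp+(\kappa^2/2)I$. Lemma 4 gives

$$
\nu_t(\tilde u)\le1-\delta/4=1-7\eta .
$$

Also $\operatorname{dist}(\tilde u_i,W)\le\kappa\le\mu\delta/2\le\mu t_i$. Lemma 3(b) supplies $V$, so $x\in Z_j$ for some $j$. ∎

### 3.3 Approximation in the Risk Parameter Alone

By Lemma 1 and (N2), $Z(1-\delta,1)\subseteq Z(1,(1-\delta)^2)$. A guarantee in terms of risk is therefore stronger than one in terms of limits. The difficulty is that the slacks $t_i$ may now be arbitrarily small. Under (R2), we overcome this by mixing with an auxiliary solution.

**Theorem 2.** *Assume (R2). Let the set $X$ and the convex function $f$ be semidefinite representable, with $f$ bounded below on $X$. Let $\delta\in(0,1)$ and $\tau>0$, and suppose $X\cap Z(1,1-\delta)\ne\emptyset$. By solving at most $J(r,\delta)$ SDPs of polynomial size, each to objective accuracy $\tau$, one finds $\hat x\in X\cap Z$ with*

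$$
f(\hat x)\le\inf\{f(x):x\in X\cap Z(1,1-\delta)\}+2\tau .
$$

*Proof.* Under (R2) we can write $u_i(x,\pi)=Es_i(x,\pi)+g_i$, with $d\le r+1$, $g_i$ constant and $E^\top g_i=0$. Keep $\eta,K,\mu$ as above. Put $\gamma=\eta/(4K)$ and $t=e-|\pi|$.

Take an $\eta/2$-net of the symmetric $d\times d$ matrices of norm at most $K$. For each positive definite $H$ in this net, perform the following steps.

1. Minimize $f(x)$ over $x\in X$, $\pi$ and $S_0\succ0$, subject to
$$
\operatorname{tr}S_0^{-2}\le1,\qquad \|S_0g_i\|\le t_i,\qquad \|s_i\|_H\le t_i+K\|g_i\|\quad\forall i. \tag{5}
$$
If this is infeasible, skip $H$. Otherwise mark the computed solution with a star.

2. Since $\nu_{t^*}(g)\le1$, property (N4) gives a subspace $W_0$ of dimension at most $(\mu\gamma)^{-2}$ with $\operatorname{dist}(g_i,W_0)\le\mu\gamma t_i^*$. Put $W=\operatorname{range}E+W_0$.

3. For each $V\in\mathcal N(W)$, minimize $f(x)$ over $x\in X$, $\pi$ and $S$ subject to (2).

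Return the best point found in step 3. It lies in $Z$ by Lemmas 1 and 3(a). The matrices $H$ and $V$ have $O(d^5\delta^{-10})$ entries, each taking $(2d/\delta)^{O(1)}$ values. This gives the stated number of SDPs.

Now fix $x\in X\cap Z(1,1-\delta)$. Take $\pi$ from Lemma 1 and $Q$ from Lemma 2. Then $\operatorname{tr}Q^{-1}\le1-26\eta$, so $Q\succeq I$. It follows that $\|s_i\|$ and $\|g_i\|$ are at most $t_i$.

The matrix $G=E^\top QE$ satisfies $I\preceq G\preceq KI$. A net point $H$ within $\eta/2$ of $G-(\eta/2)I$ therefore satisfies $(1-\eta)G\preceq H\preceq G$. Next,

$$
\|Es_i\|_Q^2=(Es_i)^\top Qu_i-(QEs_i)^\top g_i\le\|Es_i\|_Q\,\big(t_i+K\|g_i\|\big).
$$

So $(x,\pi)$ satisfies the last constraint in (5). Since $\nu_t(g)\le\nu_t(u)<1$, a suitable $S_0$ also exists. Hence, for this $H$, we have $f(x^*)\le f(x)+\tau$.

Define $(\bar x,\bar\pi)=(1-\gamma)(x,\pi)+\gamma(x^*,\pi^*)$. Then $\bar x\in X$ and $f(\bar x)\le f(x)+\tau$. The corresponding vectors and slacks satisfy

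$$
\bar u_i=(1-\gamma)u_i+\gamma g_i+\gamma Es_i^*,\qquad \bar t\ge(1-\gamma)t+\gamma t^* .
$$

We have $\|g_i\|_Q\le t_i+\sqrt K\|s_i\|\le2Kt_i$. By (5), we also have $\|Es_i^*\|_Q\le(t_i^*+Kt_i)/(1-\eta)$. Since $3\gamma K\le\eta(1-\gamma)$,

$$
\|\bar u_i\|_Q\le\frac{(1-\gamma)t_i+\gamma t_i^*+3\gamma Kt_i}{1-\eta}\le\frac{1+\eta}{1-\eta}\,\bar t_i .
$$

Therefore $\nu_{\bar t}(\bar u)^2\le(1-26\eta)/(1-4\eta)\le1-7\eta$. Moreover,

$$
\operatorname{dist}(\bar u_i,W)\le\mu\gamma t_i^*\le\mu\bar t_i .
$$

By Lemma 3(b), $\bar x$ is feasible for one of the programs in step 3. Thus $f(\hat x)\le f(x)+2\tau$. ∎

Applied to (1), Theorem 2 returns a dispatch with participation factors whose joint worst-case risk is at most $\epsilon$. Up to solver accuracy, it costs no more than any solution with risk $(1-\delta)\epsilon$. The number of SDPs is bounded by a function of $\delta$ alone.

### 3.4 Quality of the Approximation

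Both theorems lose a factor $1-\delta$, and their effort is superpolynomial in $1/\delta$. Neither feature can be removed in general, even with respect to the smaller set $Z(1-\delta,1-\delta)$.

**Theorem 3.** *Fix a rational $\epsilon\in(0,1)$. Consider instances that satisfy (R2) with $r=1$, and let $X$ be a rational polytope.*

*(i) Deciding whether $X\cap Z\ne\emptyset$ is NP-hard.*

*(ii) Unless FPT = W[1], no algorithm polynomial in the input size and $1/\delta$ finds a point of $X\cap Z$ whenever $X\cap Z(1-\delta,1-\delta)\ne\emptyset$.*

*(iii) There is $c>0$ such that, for every sufficiently small $\delta$, some instance requires at least $\exp(c\log^2(1/\delta))$ convex subsets of $Z$ to cover $Z(1-\delta,1-\delta)$.*

*Proof.* We show that one variable direction can make the risk strictly concave in arbitrarily many dimensions. For $z\in\mathbb R^n$ let

$$
\sigma_j=64^{-j},\qquad w=(8^{-1},\dots,8^{-n}),\qquad a_j(z)=\sigma_j\mathbf e_j+2\cdot8^jz_jw,\qquad t_j(z)=1+z_j/\sigma_j .
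$$

Take $\Sigma=\beta I$ and the $2n$ constraints

$$
|a_j(z)^\top\omega\pm(2-t_j(z))|\le2 .
$$

They satisfy (R2) with $r=1$. When $t_j\in[1/2,3/2]$, the $j$th pair is equivalent to $|a_j^\top\omega|\le t_j$. Let $\Phi(z,\beta)$ be the worst-case probability of a violation.

Define a symmetric rational matrix $B$ and a function $\psi$ by

$$
z^\top Bz=\|z\|^2-\sum_{i<j}\frac{4(z_i-z_j)^2}{64^{j-i}+64^{i-j}},\qquad \psi(z)=\|\sigma\|^2+2\sigma^\top z-z^\top Bz .
$$

The sum is at most $\frac{16}{63}\|z\|^2$, so $B\succeq I/2$.

**Lemma 5.** *There is an absolute constant $C$ such that, for $\|z\|\le C^{-n}$, all $t_j(z)$ lie in $[1/2,3/2]$ and*

$$
\min\{1,\ \beta(\psi(z)-C^n\|z\|^3)\}\le\Phi(z,\beta)\le\beta(\psi(z)+C^n\|z\|^3).
$$

*Proof.* Write $O_k$ for a quantity of norm at most $C^n\|z\|^k$. The absolute constant $C$ will be enlarged finitely many times. The claim about $t_j$ follows from $\sigma_j\ge64^{-n}$.

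Write the matrix with rows $a_j^\top/t_j$ as $D+\Delta$, where $D=\operatorname{diag}(\sigma)$. Then

$$
\Delta_{jj}=z_j-z_j^2/\sigma_j+O_3,\qquad \Delta_{ij}=2\cdot8^{i-j}z_i+O_2\quad(i\ne j).
$$

Define a skew-symmetric matrix $\Theta=O_1$ and a rotated matrix $G$ by

$$
\Theta_{ij}=\frac{\sigma_j\Delta_{ji}-\sigma_i\Delta_{ij}}{\sigma_i^2+\sigma_j^2},\qquad G=(D+\Delta)\exp\Theta .
$$

Expanding the exponential gives

$$
\begin{aligned}
\sum_jG_{jj}^2&=\sum_j\big[(\sigma_j+\Delta_{jj})^2+2\sigma_j(\Delta\Theta)_{jj}+\sigma_j^2(\Theta^2)_{jj}\big]+O_3\\
&=\sum_j(\sigma_j+\Delta_{jj})^2+\sum_{i<j}(\sigma_i^2+\sigma_j^2)\Theta_{ij}^2+O_3\\
&=\psi(z)+O_3 .
\end{aligned}
$$

The last step uses $(\sigma_j+\Delta_{jj})^2=\sigma_j^2+2\sigma_jz_j-z_j^2+O_3$ and $\sigma_j\Delta_{ji}-\sigma_i\Delta_{ij}=2\cdot8^{-i-j}(z_j-z_i)+O_2$.

The ambiguity set is invariant under rotations. So $\Phi$ is the worst-case probability of $\|G\omega\|_\infty>1$.

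For the lower bound, choose $0<q_j<\beta G_{jj}^2$ with $\sum q_j\le1$. Put mass $q_j/2$ at each of $\pm\sqrt{\beta/q_j}\,\mathbf e_j$, and put the remaining mass at $0$. This law is in $\mathcal P$, and every nonzero atom is a violation. Hence $\Phi\ge\min\{1,\beta\sum G_{jj}^2\}$.

For the upper bound, write $\operatorname{diag}(G_{11},\dots,G_{nn})\,G=M+L$, with $M$ symmetric and $L$ skew-symmetric. For $i\ne j$,

$$
2L_{ij}=\sigma_i\Delta_{ij}-\sigma_j\Delta_{ji}+(\sigma_i^2+\sigma_j^2)\Theta_{ij}+O_2=O_2 .
$$

Also $M=D^2+O_1\succeq\frac12\sigma_n^2I$ and $M_{jj}=G_{jj}^2$. The $j$th row of $G$, written as a column, is $(M-L)\mathbf e_j/G_{jj}$. As $L_{jj}=0$, its squared $M^{-1}$-norm is

$$
1+\|L\mathbf e_j\|_{M^{-1}}^2/G_{jj}^2=1+O_4 .
$$

Markov's inequality gives $\Phi\le\beta(1+O_4)\operatorname{tr}M=\beta(\psi(z)+O_3)$. ∎

We now reduce from $k$-CLIQUE, which is NP-hard and is W[1]-hard in the parameter $k$ [11]. Encoding vertices by points on circles follows the reduction for norm maximization in [6]. Given a graph on $p\ge k$ vertices, put $n=2k+1$ and

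$$
c_v=\frac{(p^2-v^2,\ 2vp)}{p^2+v^2},\qquad v=1,\dots,p .
$$

These are unit vectors at mutual distance at least $1/p$.

Let $x=(x_1,\dots,x_k)$ consist of probability vectors on the vertices. The polytope $X$ further requires $x_l(v)+x_{l'}(v')\le1$ whenever $l\ne l'$ and $v,v'$ are equal or nonadjacent. Put $\zeta_l=\sum_vx_l(v)c_v$ and $\zeta=(\zeta_1,\dots,\zeta_k)\in\mathbb R^{2k}$.

Call $x$ *pure* if every $x_l$ is a unit vector. In this case $\|\zeta\|^2=k$. Call $x$ *mixed* if some $x_l$ has no entry above $1/2$. For that $l$,

$$
1-\|\zeta_l\|^2=\tfrac12\sum_{v,v'}x_l(v)x_l(v')\|c_v-c_{v'}\|^2\ge\frac1{4p^2},
$$

so $\|\zeta\|^2\le k-1/(4p^2)$. A $k$-clique gives a pure point of $X$. Conversely, at a point of $X$ that is not mixed, the entries above $1/2$ identify a $k$-clique.

Gram–Schmidt orthogonalization and rational scaling give, in polynomial time, a matrix $R\in\mathbb Q^{n\times2k}$ with

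$$
\sigma^\top R=0,\qquad \|R^\top BR-I\|\le1/(32kp^2).
$$

Then $\|R\zeta\|^2\le4k$. Set $z=\theta R\zeta$, where $\theta=C_1^{-k}p^{-2}$ and $C_1$ is a large absolute integer. Lemma 5 applies, and both quantities $\psi(z)\pm C^n\|z\|^3$ are within $\theta^2/(16p^2)$ of $\|\sigma\|^2-\theta^2\|\zeta\|^2$. Choose

$$
\psi_*=\|\sigma\|^2-\theta^2\Big(k-\frac1{8p^2}\Big)\in(0,1),\qquad \beta=\frac{\epsilon}{\psi_*},\qquad \delta=\frac{\theta^2}{144p^2}.
$$

At a mixed point, the lower bound of Lemma 5 exceeds $\epsilon$, so the point is not in $Z$.

At a pure point, the upper bound is at most $(1-9\delta)\epsilon$. Shrinking the limits by $1-\delta$ replaces $t_j$ by $t_j-2\delta\ge(1-4\delta)t_j$. This multiplies the upper bound by at most $(1-4\delta)^{-2}$, leaving it at most $(1-\delta)\epsilon$. So every pure point lies in $Z(1-\delta,1-\delta)$.

Thus $X\cap Z\ne\emptyset$ exactly when the graph has a $k$-clique, which proves (i). Since $1/\delta=144\,C_1^{2k}p^6$, an algorithm as in (ii) would decide $k$-CLIQUE in time $2^{O(k)}p^{O(1)}$. This proves (ii).

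For (iii), take $p=2^k$ and ignore $X$. There are $2^{k^2}$ pure points, and the midpoint of any two is mixed. So no convex subset of $Z$ contains two of them. Since $\log(1/\delta)=\Theta(k)$, and $Z(1-\delta,1-\delta)$ grows as $\delta$ decreases, (iii) follows. ∎

These instances satisfy the same rank condition as (1), but we do not claim that they arise from power networks.

## 4 Numerical Illustration

Both examples are computed by hand. In each, the line limits never bind, and the total fluctuation $\Omega=e^\top\omega$ has variance $1$.

**Example 1.** Take three generators with range $[0,10]$, net demand $15$ and $\epsilon=0.2$.

| Dispatch | $\bar p$ | $\alpha$ | Safe values of $\Omega$ | Worst-case risk |
|---|---|---|---|---|
| A | $(2,10,3)$ | $(1,0,0)$ | $[-8,2]$ | $1/5$ |
| B | $(0,8,7)$ | $(0,1,0)$ | $[-2,8]$ | $1/5$ |
| Midpoint | $(1,9,5)$ | $(\frac12,\frac12,0)$ | $[-2,2]$ | $1/4$ |

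The risks follow from [13, Theorem 2]. Dispatches A and B are feasible for (1), and their midpoint is not. So the OPF model itself has no exact convex description in the variables $(\bar p,\alpha)$.

**Example 2.** Let $m$ identical generators with half-range $T$ operate at mid-range, with $\alpha_i=1/m$. Their violation events coincide, so the joint constraint requires $T\ge1/(m\sqrt\epsilon)$. Any Bonferroni allocation gives some generator risk at most $\epsilon/m$, and hence requires $T\ge1/\sqrt{m\epsilon}$. The loss is a factor $\sqrt m$. In Theorem 1 it is at most $1/(1-\delta)$, for every $m$.

## 5 Conclusion

We extended the conic treatment of a two-sided mean–covariance chance constraint to any number of such constraints, imposed jointly, under a bounded rank condition. For joint DC-OPF, any fixed accuracy in the risk is attained with a number of SDPs that does not grow with the network. For the general rank-one class, exact solution is NP-hard, and a fully polynomial scheme would imply FPT = W[1].

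The bound $J(r,\delta)$ is far too large for direct enumeration, so the scheme is a complexity result and not yet a practical method. For $r=1$, the required number of convex sets lies between $\exp(c\log^2(1/\delta))$ and $\exp(\delta^{-O(1)})$. We leave open how to close this gap, and whether Theorem 2 holds under (R1).
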